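\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={6.0in,9.0in},centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\title{\textbf{Deriving the residual gap of the pipelined BiCGStab method from a nilpotent matrix}}
\author{Claude}
\date{Autonomous unpublished manuscript}

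\begin{document}
\maketitle

\begin{abstract}
The pipelined BiCGStab method updates several auxiliary vectors by recurrence in order to hide communication. In finite precision this widens the gap between the true and the computed residual. Cools expressed that gap through the local rounding errors and nine error propagation matrices. We give a shorter proof of his result, in his setting of a fixed linear preconditioner and a run without breakdown or residual replacement. The eleven recurrences of the algorithm are the two recurrences of classic BiCGStab for a block matrix, and passing to the gaps replaces that block matrix by one whose square is zero. Inverting two bidiagonal matrices then gives all six gap formulas at once, as exact identities. The same argument shows that the propagation matrices are determined by those of pipelined CG, formed with the BiCGStab coefficients, and by partial sums of the stabilization parameters.
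\end{abstract}

\section{Introduction}

Krylov subspace methods solve a large sparse system $Ax=b$, with $A$ a nonsingular real or complex $N\times N$ matrix, by means of matrix-vector products, vector updates and inner products. For unsymmetric $A$ a standard choice is BiCGStab \cite{vdV}. On a parallel computer each inner product needs a global reduction. Pipelined variants of the Conjugate Gradient method (p-CG) \cite{GV} and of BiCGStab (p-BiCGStab) \cite{CV} overlap these reductions with matrix-vector products, at the price of additional recurrences.

The additional recurrences affect the attainable accuracy. This accuracy is usually studied through the \emph{residual gap}, the difference between the true residual and the recursively updated one \cite{SvdV,Gr,GS}. The gap of p-CG was analyzed in \cite{CYAGV,CRSTT} and put in matrix form in \cite{C18}; see \cite{CC} for later variants. For p-BiCGStab the analysis is due to Cools \cite{C19}. His main result, which he does not label as a theorem, consists of coupled formulas for the residual gap and five auxiliary gaps. These lead to a list of nine matrices that propagate the local errors, and to a bound on the residual gap. His proof treats each of the six gaps by a separate substitution, solves the six resulting recurrences by induction, and collects the sums in matrices. We know of no other proof.

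This work proves the same result, stated as Theorem~\ref{thm:main}, from one observation. Once its vectors are stacked, p-BiCGStab consists of the classic BiCGStab recurrences for a block matrix $T$, and the linear map $\Gamma$ that forms the gaps satisfies
\[
  \Gamma T=\Lambda\Gamma,\qquad \Lambda^2=0 .
\]
So the gaps obey the BiCGStab recurrences for $\Lambda$. This identity replaces the six substitutions, and two bidiagonal inverses replace the six inductions. As in \cite{C19}, the preconditioner is a fixed matrix and the formulas describe a run without breakdown or residual replacement. No result of \cite{C19} is used in the proof.

Several ingredients are borrowed. That a gap obeys an inhomogeneous recurrence with the coefficients of the method is central to the work of Gutknecht and Strako\v{s} \cite{GS}, and Zemke \cite{Z} describes the propagation of perturbations in Krylov methods by polynomials. The bidiagonal matrix used below appears for p-CG in \cite[Section 2.2]{C18}. Section~\ref{sec:cg} rests on van der Vorst's splitting of the BiCGStab polynomial into a BiCG factor and a stabilizing factor \cite{vdV}. We have not found the reduction to $\Lambda$, or Corollary~\ref{cor:cg}, in the literature.

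Section~\ref{sec:classic} fixes the notation on the example of classic BiCGStab. Section~\ref{sec:pipe} treats the pipelined method; the entire proof of Theorem~\ref{thm:main} is in Sections~\ref{sec:gap} and~\ref{sec:matrix}. Section~\ref{sec:concl} concludes. Equation numbers quoted from \cite{C19} are those of its arXiv version.

\section{Rounding errors in the classic BiCGStab algorithm}\label{sec:classic}

Norms are Euclidean. For bounds on local errors we assume the floating point model of \cite{C19}, with machine precision $\epsilon$ and with terms of order $\epsilon^2$ neglected:
\begin{equation}\label{eq:model}
\begin{aligned}
 \|\fl(\theta a)-\theta a\|&\le\epsilon\|\theta a\|, &
 \|\fl(a\pm c)-(a\pm c)\|&\le\epsilon(\|a\|+\|c\|),\\
 \|\fl(Aa)-Aa\|&\le\epsilon\mu\sqrt N\|A\|\|a\|, &
 \|\fl(M^{-1}a)-M^{-1}a\|&\le\epsilon\tilde\mu\sqrt N\|M^{-1}\|\|a\|.
\end{aligned}
\end{equation}
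Here $M^{-1}$ is the preconditioner, and $\mu$ and $\tilde\mu$ are the largest numbers of nonzeros in a row of $A$ and of $M^{-1}$. The identities for the gaps do not depend on this model.

\subsection{The two recurrences of classic BiCGStab}

Put $T=M^{-1}A$, let $X_j=x-x_j$ be the error, and let $G_j$ be the preconditioned search direction. In exact arithmetic BiCGStab reads
\begin{equation}\label{eq:classic}
 G_j=TX_j+\beta_j(I-\omega_{j-1}T)G_{j-1},\qquad
 X_{j+1}=(I-\omega_jT)(X_j-\alpha_jG_j),
\end{equation}
with scalars $\alpha_j,\beta_j,\omega_j$ obtained from inner products. For given scalars, \eqref{eq:classic} makes sense for any square matrix $T$.

\subsection{The residual gap in matrix notation}

From now on $x_j$, $r_j$, $\alpha_j$, and so on denote the quantities actually computed. The residual gap is $\Delta^r_j=b-Ax_j-r_j$. The classic method adds a vector to $x_j$ and subtracts a freshly computed image of that vector from $r_j$. Hence $\xi_{j+1}=\Delta^r_{j+1}-\Delta^r_j$ consists of local errors only.

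Fix a last index $i$, and number rows and columns from $0$ to $i$. Let $J$ have ones on its superdiagonal and zeros elsewhere, so that $[a_0,\dots,a_i]J=[0,a_0,\dots,a_{i-1}]$. With $\xi_0=\Delta_0^r$ we have
\[
 [\Delta^r_0,\dots,\Delta^r_i]\,(I-J)=[\xi_0,\dots,\xi_i].
\]
The inverse $\cU=(I-J)^{-1}$ is the upper triangular matrix of ones. This is the familiar fact that the classic method only sums its local errors \cite{Gr}.

\section{Rounding errors in the pipelined BiCGStab method}\label{sec:pipe}

\subsection{Local rounding errors in the recurrences of p-BiCGStab}\label{sec:local}

Define the exact products
\[
 m_j=M^{-1}w_j,\qquad t_j=Am_j,\qquad n_j=M^{-1}z_j,\qquad v_j=An_j .
\]
The algorithm uses their floating point values $\bar m_j,\bar t_j,\bar n_j,\bar v_j$. It starts from $r_0=\fl(b-Ax_0)$, $k_0=\fl(M^{-1}r_0)$, $w_0=\fl(Ak_0)$ and $(g_0,s_0,\ell_0,z_0)=(k_0,w_0,\bar m_0,\bar t_0)$. Its vectors satisfy, for $j\ge1$,
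\begin{equation}\label{eq:dir}
\begin{aligned}
 g_j&=k_j+\beta_j(g_{j-1}-\omega_{j-1}\ell_{j-1})+\delta^g_j, &
 s_j&=w_j+\beta_j(s_{j-1}-\omega_{j-1}z_{j-1})+\delta^s_j,\\
 \ell_j&=m_j+\beta_j(\ell_{j-1}-\omega_{j-1}n_{j-1})+\delta^\ell_j, &
 z_j&=t_j+\beta_j(z_{j-1}-\omega_{j-1}v_{j-1})+\delta^z_j,
\end{aligned}
\end{equation}
and, for $j\ge0$,
\begin{equation}\label{eq:res}
\begin{aligned}
 && x_{j+1}&=(x_j+\alpha_jg_j)+\omega_ju_j+\delta^x_{j+1},\\
 q_j&=r_j-\alpha_js_j+\delta^q_j,\qquad & r_{j+1}&=q_j-\omega_jy_j+\delta^r_{j+1},\\
 u_j&=k_j-\alpha_j\ell_j+\delta^u_j, & k_{j+1}&=u_j-\omega_j(m_j-\alpha_jn_j)+\delta^k_{j+1},\\
 y_j&=w_j-\alpha_jz_j+\delta^y_j, & w_{j+1}&=y_j-\omega_j(t_j-\alpha_jv_j)+\delta^w_{j+1}.
\end{aligned}
\end{equation}
These equations define the local errors $\delta$. In particular the errors of the four products are included in them, as in the bounds of \cite{C19}. How the scalars are computed plays no role below.

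To bound the $\delta$'s, note that by \eqref{eq:model} each term of an update contributes $\epsilon$ times its norm for every rounded operation it passes through. Three forms of update occur:
\[
\begin{array}{lll}
 \text{update} & \text{used for} & \text{error at most}\\ \hline
 a-\theta c & q,u,y,r & \epsilon(\|a\|+2\|\theta c\|)\\
 (a+\theta c)+\phi d & x & \epsilon(2\|a\|+3\|\theta c\|+2\|\phi d\|)\\
 a\pm\theta(c-\phi d) & g,s,\ell,z,k,w & \epsilon(\|a\|+3\|\theta c\|+4\|\theta\phi d\|)
\end{array}
\]
For $\ell,z,k,w$ one adds the errors of the products, each multiplied by the modulus of its coefficient. These satisfy
\[
 \|\bar m_j-m_j\|\le\epsilon\tilde\mu\sqrt N\|M^{-1}\|\|w_j\|,\qquad
 \|\bar t_j-t_j\|\le\epsilon\mu\sqrt N\|A\|\|\bar m_j\|+\|A\|\|\bar m_j-m_j\|,
\]
and likewise with $n,v,z$ in place of $m,t,w$. This gives the bounds \cite[(12)--(15)]{C19}.

\subsection{The gaps between the true and the recursively computed vectors}\label{sec:gap}

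The six gaps are
\[
\begin{aligned}
 \Delta^r_j&=b-Ax_j-r_j, & \Delta^k_j&=M^{-1}r_j-k_j, & \Delta^w_j&=Ak_j-w_j,\\
 \Delta^s_j&=Ag_j-s_j, & \Delta^\ell_j&=M^{-1}s_j-\ell_j, & \Delta^z_j&=A\ell_j-z_j .
\end{aligned}
\]
Writing block columns as tuples, stack the vectors as
\[
 X_j=(x-x_j,\;r_j,\;k_j,\;w_j),\qquad G_j=(g_j,\;s_j,\;\ell_j,\;z_j),
\]
and define three linear maps by
\begin{align*}
 T(a_1,a_2,a_3,a_4)&=(a_3,\;a_4,\;M^{-1}a_4,\;AM^{-1}a_4),\\
 \Gamma(a_1,a_2,a_3,a_4)&=(Aa_1-a_2,\;M^{-1}a_2-a_3,\;Aa_3-a_4),\\
 \Lambda(c_1,c_2,c_3)&=(c_3,\;0,\;0).
\end{align*}
The map $\Gamma$ forms the gaps:
\[
 \rho_j:=\Gamma X_j=(\Delta^r_j,\Delta^k_j,\Delta^w_j),\qquad
 \sigma_j:=\Gamma G_j=(\Delta^s_j,\Delta^\ell_j,\Delta^z_j).
\]
Since $\Gamma T(a_1,a_2,a_3,a_4)=(Aa_3-a_4,0,0)$, we have
\begin{equation}\label{eq:key}
 \Gamma T=\Lambda\Gamma,\qquad \Lambda^2=0 .
\end{equation}

Now $TX_j=(k_j,w_j,m_j,t_j)$ and $TG_j=(\ell_j,z_j,n_j,v_j)$. The last three blocks of $X_j-\alpha_jG_j$ are $q_j-\delta^q_j$, $u_j-\delta^u_j$ and $y_j-\delta^y_j$. Thus \eqref{eq:dir} and \eqref{eq:res} say that the classic recurrences \eqref{eq:classic} hold for this $T$, up to local errors:
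\[
 G_j=TX_j+\beta_j(I-\omega_{j-1}T)G_{j-1}+d_j,\qquad
 X_{j+1}=(I-\omega_jT)(X_j-\alpha_jG_j)+e_{j+1},
\]
where
\begin{equation}\label{eq:de}
\begin{aligned}
 d_j&=(\delta^g_j,\;\delta^s_j,\;\delta^\ell_j,\;\delta^z_j),\\
 e_{j+1}&=(-\delta^x_{j+1}-\omega_j\delta^u_j,\;\;
   \delta^r_{j+1}+\delta^q_j-\omega_j\delta^y_j,\;\;
   \delta^k_{j+1}+\delta^u_j,\;\;\delta^w_{j+1}+\delta^y_j).
\end{aligned}
\end{equation}
Apply $\Gamma$ and use \eqref{eq:key}. With $\eta_j=\Gamma d_j$ and $\xi_j=\Gamma e_j$ for $j\ge1$, the result is
\begin{equation}\label{eq:gaps}
 \boxed{\;\sigma_j=\Lambda\rho_j+\beta_j(I-\omega_{j-1}\Lambda)\sigma_{j-1}+\eta_j,\qquad
 \rho_{j+1}=(I-\omega_j\Lambda)(\rho_j-\alpha_j\sigma_j)+\xi_{j+1}.\;}
\end{equation}
We record the initial gaps as $\eta_0=\sigma_0$ and $\xi_0=\rho_0$.

\subsection{Solving for the gaps in matrix notation}\label{sec:matrix}

Collect the columns $j=0,\dots,i$ in four matrices, and name their block rows:
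\[
 \brho=[\rho_j]=(\cR,\cK,\cW),\quad \bsig=[\sigma_j]=(\cS,\cL,\cZ),\quad
 \Xi=[\xi_j]=(\Xi^r,\Xi^k,\Xi^w),\quad H=[\eta_j]=(H^s,H^\ell,H^z).
\]
Let $D_\alpha,D_\beta,D_\omega$ be the diagonal matrices of the scalars, with $\beta_0=0$, and let $D_0=\diag(0,1,\dots,1)$. The error propagation matrices of \cite[(29)]{C19} are upper triangular. They are listed here with their entries in position $(j,h)$; all other entries vanish.
\[
\begin{array}{lll}
 \cU=(I-J)^{-1} & 1 & (j\le h)\\
 \cB=(I-JD_\beta)^{-1} & \beta_{j+1}\cdots\beta_h & (j\le h)\\
 \cE=D_0\cB & \beta_{j+1}\cdots\beta_h & (1\le j\le h)\\
 \cP=-D_\omega JD_\beta\cB & -\omega_j\beta_{j+1}\cdots\beta_h & (j<h)\\
 \cA=-D_\alpha J\cU & -\alpha_j & (j<h)\\
 \cC=-D_\omega J\cU & -\omega_j & (j<h)\\
 \cD=D_\alpha D_\omega J\cU\qquad & \omega_j\alpha_j & (j<h)
\end{array}
\]
Column by column, \eqref{eq:gaps} and its initial values state that
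\begin{align*}
 \bsig(I-JD_\beta)&=H+\Lambda(\brho D_0-\bsig D_\omega JD_\beta),\\
 \brho(I-J)&=\Xi-\bsig D_\alpha J-\Lambda(\brho-\bsig D_\alpha)D_\omega J .
\end{align*}
Multiply these on the right by $\cB$ and by $\cU$ respectively:
\[
 \bsig=H\cB+\Lambda(\brho\,\cE+\bsig\cP),\qquad
 \brho=\Xi\,\cU+\bsig\cA+\Lambda(\brho\,\cC+\bsig\cD).
\]
The block rows of these two equations are \eqref{eq:six} below, and inserting $\cZ$, $\cW$ and $\cS$ into $\cR$ gives \eqref{eq:nine}. This proves the main result.

\begin{theorem}[Cools \cite{C19}]\label{thm:main}
Let $A$ be nonsingular and let $M^{-1}$ be a fixed matrix. Suppose that iterations $0,\dots,i$ of p-BiCGStab are completed without breakdown or residual replacement, so that \eqref{eq:dir} and \eqref{eq:res} hold. Then the gaps satisfy the recurrences \eqref{eq:gaps}, and
\begin{equation}\label{eq:six}
\begin{aligned}
 \cR&=\Xi^r\cU+\cS\cA+\cW\cC+\cZ\cD,\quad & \cK&=\Xi^k\cU+\cL\cA,\quad & \cW&=\Xi^w\cU+\cZ\cA,\\
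 \cS&=H^s\cB+\cW\cE+\cZ\cP, & \cL&=H^\ell\cB, & \cZ&=H^z\cB .
\end{aligned}
\end{equation}
In particular the matrix $\cR=[\Delta^r_0,\dots,\Delta^r_i]$ of residual gaps is
\begin{equation}\label{eq:nine}
 \cR=\Xi^r\cU+H^s\cB\cA+\Xi^w(\cU\cE\cA+\cU\cC)
     +H^z(\cB\cA\cE\cA+\cB\cP\cA+\cB\cA\cC+\cB\cD).
\end{equation}
\end{theorem}

To compare with the original statement, write out $\eta_j=\Gamma d_j$ and $\xi_{j+1}=\Gamma e_{j+1}$ from \eqref{eq:de}:
\begin{equation}\label{eq:forcing}
\begin{aligned}
 \eta^s_j&=A\delta^g_j-\delta^s_j, &
 \xi^r_{j+1}&=-A\delta^x_{j+1}-\delta^r_{j+1}-\delta^q_j-\omega_j(A\delta^u_j-\delta^y_j),\\
 \eta^\ell_j&=M^{-1}\delta^s_j-\delta^\ell_j,\quad &
 \xi^k_{j+1}&=M^{-1}(\delta^r_{j+1}+\delta^q_j-\omega_j\delta^y_j)-\delta^k_{j+1}-\delta^u_j,\\
 \eta^z_j&=A\delta^\ell_j-\delta^z_j, &
 \xi^w_{j+1}&=A\delta^k_{j+1}-\delta^w_{j+1}+A\delta^u_j-\delta^y_j .
\end{aligned}
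\end{equation}
The first and third columns of the display \eqref{eq:six} are then \cite[(28)]{C19}, and evaluating them at index $i$ gives the sums \cite[(21)--(24)]{C19}.\footnote{Two misprints in \cite{C19} are corrected here. In (22), and in the matrix $\Theta^q$ of (27), $\delta^q$ should be $\delta^g$. The products $A\bar P$, $A\bar R$, $A\bar S$ at the start of its Section 3.3 should be formed from $g$, $k$, $\ell$, in agreement with its definition (16).} The formulas for $\cK$ and $\cL$ are the result of that paper on the preconditioned residual. Eight of its nine matrices appear in \eqref{eq:nine}. The ninth is $\cO\cU$, with $\cO=-\diag(0,\omega_0,\dots,\omega_{i-1})$; it appears when the last term of $\xi^r_{j+1}$ is split off from $\Xi^r\cU$. Finally, inserting the first recurrence of \eqref{eq:gaps} into the second and using $\Lambda^2=0$ gives, for $j\ge1$,
\[
 \rho_{j+1}=\bigl(I-(\alpha_j+\omega_j)\Lambda\bigr)\rho_j
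 -\alpha_j\beta_j\bigl(I-(\omega_j+\omega_{j-1})\Lambda\bigr)\sigma_{j-1}
 +\xi_{j+1}-\alpha_j(I-\omega_j\Lambda)\eta_j .
\]
Together with the recurrence for $\sigma_j$, the first and third blocks form the $4\times4$ system \cite[(25)--(26)]{C19}. The second blocks form the $2\times2$ system for the preconditioned residual.

\subsection{Comparison to the pipelined Conjugate Gradient method}\label{sec:cg}

If all $\omega_j$ vanish, then $\cC=\cD=\cP=0$ and \eqref{eq:nine} takes the form known for p-CG \cite[(6)]{C18}, as observed in \cite{C19}. The nilpotency of $\Lambda$ reduces the general case to this one. Put
\[
 \Omega_j=\omega_j+\dots+\omega_{i-1},\qquad \Psi_j=I-\Omega_j\Lambda\qquad(0\le j\le i),
\]
so that $\Psi_i=I$. Because $\Lambda^2=0$, we have $\Psi_{j+1}(I-\omega_j\Lambda)=\Psi_j$. Multiplying the recurrences \eqref{eq:gaps} by $\Psi_j$ and $\Psi_{j+1}$ therefore gives
\begin{align*}
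 \Psi_j\sigma_j&=\Lambda\Psi_j\rho_j+\beta_j\Psi_{j-1}\sigma_{j-1}+\Psi_j\eta_j,\\
 \Psi_{j+1}\rho_{j+1}&=\Psi_j\rho_j-\alpha_j\Psi_j\sigma_j+\Psi_{j+1}\xi_{j+1}.
\end{align*}
This is \eqref{eq:gaps} with zero in place of every $\omega_j$, and with data $\Psi_j\eta_j$, $\Psi_j\xi_j$ for $0\le j\le i$. In other words, $\eta^s_j$ is replaced by $\eta^s_j-\Omega_j\eta^z_j$ and $\xi^r_j$ by $\xi^r_j-\Omega_j\xi^w_j$. The derivation of \eqref{eq:nine} from \eqref{eq:gaps} is valid for arbitrary scalars and data. Applying it here and taking the last column, where $\Psi_i\rho_i=\rho_i$, proves the following.

\begin{corollary}\label{cor:cg}
Under the assumptions of Theorem~\ref{thm:main}, put $\kappa_j=(\cB\cA)_{ji}=-\sum_{h=j}^{i-1}\alpha_h\beta_{j+1}\cdots\beta_h$. Then
\begin{equation}\label{eq:explicit}
 \Delta^r_i=\sum_{j=0}^{i}\Bigl[\xi^r_j+\kappa_j\,\eta^s_j
 +\bigl((\cU\cE\cA)_{ji}-\Omega_j\bigr)\xi^w_j
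 +\bigl((\cB\cA\cE\cA)_{ji}-\Omega_j\kappa_j\bigr)\eta^z_j\Bigr].
\end{equation}
\end{corollary}

Both \eqref{eq:nine} and \eqref{eq:explicit} hold for arbitrary data in \eqref{eq:gaps}, so their coefficients agree:
\[
 (\cU\cC)_{ji}=-\Omega_j,\qquad (\cB\cP\cA+\cB\cA\cC+\cB\cD)_{ji}=-\Omega_j\kappa_j .
\]
The four products in \eqref{eq:nine} that have no counterpart in p-CG thus contribute only the partial sums $\Omega_j$. This does not mean that the two methods attain the same accuracy, since their coefficients $\alpha_j$, $\beta_j$ and their local errors differ.

\subsection{The bound used for residual replacement}

Taking norms in the last column of the equation for $\cR$ in \eqref{eq:six}, and using \eqref{eq:forcing}, gives
\begin{align*}
 \|\Delta^r_i\|\le\|\Delta^r_0\|
 &+\sum_{j<i}\bigl(|\alpha_j|\|\Delta^s_j\|+|\omega_j|\|\Delta^w_j\|+|\omega_j\alpha_j|\|\Delta^z_j\|\bigr)\\
 &+\sum_{j<i}\bigl(\|A\|\|\delta^x_{j+1}\|+\|\delta^r_{j+1}\|+\|\delta^q_j\|
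   +|\omega_j|\|A\|\|\delta^u_j\|+|\omega_j|\|\delta^y_j\|\bigr).
\end{align*}
This is the bound $f^r_i$ on which the replacement criterion of \cite{C19} is based. The equations for $\cS$, $\cW$ and $\cZ$ bound the auxiliary gaps in the same way, and Section~\ref{sec:local} bounds the $\delta$'s to first order in $\epsilon$. For the initial gaps, \eqref{eq:model} gives $\|\Delta^r_0\|\le\epsilon\bigl((\mu\sqrt N+1)\|A\|\|x_0\|+\|b\|\bigr)$, and each of the other five is the error of a single product with $A$ or $M^{-1}$.

One may instead take norms in \eqref{eq:explicit}. With the same bounds on the $\xi$'s and $\eta$'s, the result is never larger than the fully expanded $f^r_i$, because the coefficients of each local error are added before their modulus is taken.

\section{Conclusions}\label{sec:concl}

With a fixed linear preconditioner, and in the absence of breakdown and residual replacement, the gaps of pipelined BiCGStab satisfy the perturbed BiCGStab recurrences of a matrix whose square is zero. The gap formulas of \cite{C19} follow by inverting two bidiagonal matrices. The stabilizing factors $I-\omega_j\Lambda$ multiply by adding their parameters, which reduces the formula for the residual gap to that of pipelined CG. Like the original analysis, this one is expressed in the computed coefficients. It does not bound those coefficients in advance, and it does not address delay of convergence.

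\end{document}
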